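\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[left=1.5cm,right=1.5cm,top=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\Q}{\mathbf Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{The Price of Switching in Imprecise Markov Semigroups of Langevin Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An imprecise Markov semigroup has two long-run descriptions: the invariant measures of its members, and the limit of its Nisio semigroup, in which the members are switched according to the current state. We study how well the first controls the second for Langevin diffusions with smooth $1$-strongly convex potentials on a convex subset of $\R^n$. If the invariant measures are within total variation $\tau\le1/4$ of one another, the worst-case gap between the upper and lower Nisio limits of a $1$-Lipschitz observable is $\sqrt n\,\tau^{1/(n+2)}$, up to universal constants. For at most $m$ models with $m\tau\le1/2$, the worst case over all dimensions is of order $\sqrt{m\tau}$. The lower bounds are realized by finite families on compact balls. The upper bounds rest on a transport inequality for switched diffusions that share a metric and a positive curvature bound; it requires no comparison between their drifts. Finally, examples with two models show that total variation cannot be replaced by the Wasserstein distance, and that a dimension-free bound cannot use the supremum norm of the observable in place of its Lipschitz constant.
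\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A modeler who cannot single out one Markov process may keep several candidates. If all of them predict nearly the same equilibrium, it is tempting to conclude that the choice among them does not matter in the long run. This is correct when one candidate governs the whole evolution. It is less clear when the active candidate can change along the way, in response to the state.

\citet{CC} formalize this situation through an \emph{imprecise Markov semigroup}, a family $\Q=\{\mathbf P^\theta\}_{\theta\in\Theta}$ of Markov semigroups with invariant measures $\mu_\theta$. Without switching, they give curvature conditions under which long-run imprecision disappears when the extremal models share their invariant measure. With switching, they prove that uniform Wasserstein contraction on a space of finite diameter makes the upper and lower Nisio semigroups converge, on bounded Lipschitz $f$, to constants $\mathcal R(f)$ and $\mathcal R^-(f)$. They derive the contraction from a positive Bakry-\'Emery curvature bound in a metric common to all the models. Their Section 5 ends with the inequalities
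\begin{equation}\label{eq:chain}
\mathcal R^-(f)\le\inf_\theta\mu_\theta(f)\le\sup_\theta\mu_\theta(f)\le\mathcal R(f),
\end{equation}
and the observation that the outer ones can be strict.

Our goal is to find how much of the collapse of imprecision survives switching under this curvature hypothesis. Suppose that the measures $\mu_\theta$ are within total variation $\tau\le1/4$ of one another. How far apart can the two ends of \eqref{eq:chain} be for a $1$-Lipschitz $f$? For Langevin diffusions with smooth $1$-strongly convex potentials on convex subsets of $\R^n$, Theorem \ref{thm:main} gives the following worst cases, up to universal constants:
\[
\begin{array}{ll}
\sqrt n\,\tau^{1/(n+2)}&\text{in dimension $n$, over any number of models;}\\[2pt]
\sqrt{m\tau}&\text{for $m$ models with $m\tau\le1/2$, over all dimensions.}
\end{array}
\]
The two middle terms of \eqref{eq:chain} differ only by $O(\tau\sqrt{\log(1/\tau)})$. In particular, models whose equilibria are exponentially close in the dimension can have Nisio limits at distance of order $\sqrt n$.

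Let us place this among earlier results. Existence of invariant sublinear expectations, and convergence to them, are studied by \citet{HLWZ} and, under Lyapunov and local mixing conditions, by \citet{ZZ}. Our question concerns the width of the limit. For finite chains, \citet{SQK} show that the limit can depend on whether the transition matrix is allowed to vary. The closest quantitative results that we know are perturbation bounds, stated in terms of the distance between transition operators \citep{Skulj} or between the coefficients of diffusions \citep{EZ,Birrell}. These do not answer our question, because a steep convex wall placed on a set of small mass changes the drift arbitrarily while barely changing the invariant measure. We are not aware of an earlier bound on the Nisio gap, from either side, in terms of the distance between invariant measures.

The exponent $1/(n+2)$ comes from convex geometry. It is related to the exponents for wet parts \citep{BL}, illumination bodies \citep{Werner} and floating functions \citep{LSW}. We prove the version that we need, with its dependence on $n$, in \ref{app-a}. Other borrowed ideas are credited where they are used.

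The paper proceeds as follows. Section \ref{prelim} describes the Nisio limits through reachable laws. Section \ref{general} proves an upper bound on general state spaces. Section \ref{euclid} contains the main theorem and the lower-bound constructions. Section \ref{fail} rules out three natural improvements, and Section \ref{concl} concludes. The published results that we use are stated in \ref{app-b}.

\section{Switching and Long-Run Imprecision}\label{prelim}

Let $(E,\mathsf d)$ be a complete separable metric space, and let $\Delta_E^2$ be the set of Borel probability measures on $E$ with finite second moment. We write $W_p$ for the Wasserstein distances, $H(\nu\mid\mu)$ for relative entropy, $\mu(f)=\int f\dd\mu$, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. Each member $\mathbf P^\theta=(P_t^\theta)_{t\ge0}$ of $\Q$ is given by Borel kernels and has an invariant measure $\mu_\theta\in\Delta^2_E$. We fix a reference index $0\in\Theta$. The letters $c,C$, with or without subscripts, denote positive universal constants.

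We use the curvature hypothesis in the form of an evolution variational inequality. Below, $\mathrm d^+/\mathrm dt$ is the upper right derivative.

\begin{assumption}[Common Metric and Positive Curvature]\label{ass}
There is $\rho>0$ such that, for every $\theta$ and $\nu\in\Delta_E^2$, the curve $\nu_t=\nu P_t^\theta$, $t\ge 0$, is continuous in $(\Delta_E^2,W_2)$, has $H(\nu_t\mid\mu_\theta)<\infty$ for $t>0$, and satisfies
\begin{equation}\label{eq:evi}
\frac12\frac{\mathrm d^+}{\mathrm dt}W_2^2(\nu_t,\sigma)+\frac\rho2W_2^2(\nu_t,\sigma)\le H(\sigma\mid\mu_\theta)-H(\nu_t\mid\mu_\theta),\qquad t>0,\ \sigma\in\Delta^2_E.
\end{equation}
\end{assumption}

This is the transport form of the Bakry-\'Emery condition $CD(\rho,\infty)$ for reversible diffusions with intrinsic metric $\mathsf d$; see (B1) in \ref{app-b}. It implies
\begin{equation}\label{eq:conseq}
\Lip(P_t^\theta f)\le e^{-\rho t}\Lip(f),\qquad W_2^2(\mu_\theta,\sigma)\le\frac2\rho H(\sigma\mid\mu_\theta).
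\end{equation}
The first inequality follows from (B2) applied to Dirac masses, and the second is \eqref{eq:evi} with $\nu=\mu_\theta$.

For $f$ in the space $\Lip_b(E)$ of bounded Lipschitz functions, put $\overline T_tf=\sup_\theta P_t^\theta f$. The Nisio semigroup is
\[
T_tf=\sup\{\overline T_{s_1}\cdots\overline T_{s_k}f:\ k\ge1,\ s_i\ge0,\ s_1+\dots+s_k=t\}.
\]
We will work with the laws that switching produces.

\begin{definition}[Switching Flow, Reachable Law]
A \emph{switching flow} is a curve $(\nu_t)_{t\ge0}$ with $\nu_0=\mu_0$, built as follows. Choose times $0=t_0<t_1<\cdots\to\infty$. For each $k$, choose a finite Borel partition $(A_i)$ of $E$ and indices $(\theta_i)$, and put
\[
\nu_t=\sum_i(\nu_{t_k}|_{A_i})P^{\theta_i}_{t-t_k},\qquad t_k\le t\le t_{k+1}.
\]
A law is \emph{reachable} if it is a value of some switching flow. We denote the set of reachable laws by $\mathcal S$.
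\end{definition}

The next lemma is a routine control representation. It does not need $E$ to have finite diameter.

\begin{lemma}[Nisio Limits and Reachable Laws]\label{lem:rep}
Under Assumption \ref{ass}, for all $f\in\Lip_b(E)$ and $x\in E$,
\[
\mathcal R(f)\coloneqq\lim_{t\to\infty}T_tf(x)=\sup_{\nu\in\mathcal S}\nu(f).
\]
\end{lemma}

\begin{proof}
Let $g\in\Lip_b(E)$. The functions $P_s^\theta g$ are continuous and $E$ is separable, so $\overline T_sg$ is the supremum of countably many of them. By monotone convergence, $\nu(\overline T_sg)$ is the supremum of $\sum_i(\nu|_{A_i})(P_s^{\theta_i}g)$ over finite partitions and indices. Iterating gives $\mu_0(T_tf)=\sup_{\nu\in\mathcal S_t}\nu(f)$, where $\mathcal S_t$ is the set of values of switching flows at time $t$. These sets increase with $t$, because a flow can wait at $\mu_0$. Hence $\mu_0(T_tf)\to\sup_{\mathcal S}\nu(f)$.

The Lipschitz bound in \eqref{eq:conseq} passes to compositions and suprema. Therefore $|T_tf(x)-\mu_0(T_tf)|\le e^{-\rho t}\Lip(f)\,W_1(\delta_x,\mu_0)\to0$.
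\end{proof}

\begin{definition}[Static and Switching Imprecision]
Put $\mathcal R^-(f)=-\mathcal R(-f)$ and
\[
\tv(\Q)=\sup_{\theta,\theta'}\|\mu_\theta-\mu_{\theta'}\|,\qquad r(\Q)=\sup\{\mathcal R(f)-\mathcal R^-(f):f\in\Lip_b(E),\ \Lip(f)\le1\}.
\]
\end{definition}

By Lemma \ref{lem:rep} and Kantorovich-Rubinstein duality, $r(\Q)$ is the $W_1$-diameter of $\mathcal S$.

\section{Upper Bounds in the General Case}\label{general}

In this section we show that switching is controlled by any band of measures that contains all the $\mu_\theta$.

\begin{theorem}[Band Inequality]\label{thm:band}
Let Assumption \ref{ass} hold. Suppose that $\alpha,\beta$ are nonzero finite measures with $\alpha\le\mu_\theta\le\beta$ for all $\theta$. Let $\hat\alpha,\hat\beta$ be their normalizations, and put $\Lambda=\log(\beta(E)/\alpha(E))$.
\begin{itemize}
\item[(i)] Every reachable law satisfies $W_2^2(\nu,\hat\alpha)\le2\Lambda/\rho$. Hence $r(\Q)\le\sqrt{8\Lambda/\rho}$, and the constant $8$ is optimal.
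\item[(ii)] For every switching flow and every continuous $\chi:E\to[0,1]$,
\[
\limsup_{T\to\infty}\frac1T\int_0^T|\nu_t(\chi)-\hat\beta(\chi)|\dd t\le\sqrt{\Lambda/2}.
\]
\end{itemize}
\end{theorem}

We use the distance to $\hat\alpha$ as a Lyapunov function, just as the distance to a common point is used for projection algorithms \citep{BB}. The treatment of Langevin dynamics as convex optimization through \eqref{eq:evi} appears in \citet{DMM}. The difficulty here is that switching splits the law into pieces, and \eqref{eq:evi} applies to each piece separately. We split $\hat\alpha$ accordingly, and the data processing inequality shows that the splitting costs nothing.

\begin{proof}
Fix a switching flow and put $F(t)=W_2^2(\nu_t,\hat\alpha)$. Between two switching times, $\nu_t=\sum_iw_i\nu_t^i$ is a finite mixture with constant weights $w_i>0$, where the probability measure $\nu^i_t$ evolves by $\mathbf P^{\theta_i}$. In particular, $F$ is continuous.

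\emph{Step 1: Splitting the target.} Fix a time $t$ that is not a switching time. Let $K$ be a Markov kernel such that $\nu_t(\mathrm dx)K(x,\mathrm dy)$ is an optimal coupling of $\nu_t$ and $\hat\alpha$, and set $\sigma^i=\nu_t^iK$. Then $\sum_iw_i\sigma^i=\hat\alpha$. Mixing couplings gives
\[
F(s)\le\sum_iw_iW_2^2(\nu^i_s,\sigma^i)\qquad\text{for $s$ near $t$}.
\]
Equality holds at $s=t$, because the couplings $\nu^i_t(\mathrm dx)K(x,\mathrm dy)$ have average cost $F(t)$. Applying \eqref{eq:evi} to each term, we obtain
\begin{equation}\label{eq:split}
\frac12\frac{\mathrm d^+F}{\mathrm dt}+\frac\rho2F\le\sum_iw_i\bigl[H(\sigma^i\mid\mu_{\theta_i})-H(\nu_t^i\mid\mu_{\theta_i})\bigr].
\end{equation}

\emph{Step 2: Comparing the entropies.} Since $\alpha\le\mu_{\theta_i}$ and $\hat\alpha=\nu_tK$, data processing gives
\[
H(\sigma^i\mid\mu_{\theta_i})\le H(\nu^i_tK\mid\nu_tK)-\log\alpha(E)\le H(\nu^i_t\mid\nu_t)-\log\alpha(E).
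\]
Since $\mu_{\theta_i}\le\beta$, we also have
\[
\sum_iw_iH(\nu_t^i\mid\mu_{\theta_i})\ge\sum_iw_iH(\nu_t^i\mid\hat\beta)-\log\beta(E)=\sum_iw_iH(\nu^i_t\mid\nu_t)+H(\nu_t\mid\hat\beta)-\log\beta(E).
\]
The terms $H(\nu^i_t\mid\nu_t)\le\log(1/w_i)$ are finite and cancel in \eqref{eq:split}. Thus
\begin{equation}\label{eq:key}
\frac12\frac{\mathrm d^+F}{\mathrm dt}+\frac\rho2F+H(\nu_t\mid\hat\beta)\le\Lambda.
\end{equation}

\emph{Step 3: Integration.} By \eqref{eq:conseq}, $F(0)\le\frac2\rho H(\hat\alpha\mid\mu_0)\le2\Lambda/\rho$. By \eqref{eq:key}, $e^{\rho t}(F(t)-2\Lambda/\rho)$ is nonincreasing. This proves the bounds in (i). For (ii), insert Pinsker's inequality $H(\nu_t\mid\hat\beta)\ge2|\nu_t(\chi)-\hat\beta(\chi)|^2$ in \eqref{eq:key}, integrate, and apply Cauchy-Schwarz.

\emph{Step 4: Optimality.} On $\R$, take the Ornstein-Uhlenbeck generators $\partial^2-(x\mp a)\partial$, so that $\rho=1$ and the invariant measures are $\mathcal N(\pm a,1)$. Then $r(\Q)\ge2a$. Let $\alpha$ and $\beta$ be the minimum and maximum of the two measures. With $\Phi$ the standard normal distribution function, $\Lambda=\log(\Phi(a)/\Phi(-a))\sim a^2/2$ as $a\to\infty$. So $8$ cannot be lowered.
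\end{proof}

\begin{corollary}[Finitely Many Models]\label{cor:finite}
Let Assumption \ref{ass} hold. If $|\Theta|\le m$, $\tv(\Q)\le\tau$ and $m\tau\le1/2$, then $r(\Q)\le\sqrt{18m\tau/\rho}$.
\end{corollary}

\begin{proof}
Let $\alpha$ and $\beta$ be the minimum and maximum of the $\mu_\theta$. Comparing each measure with $\mu_0$ gives $\alpha(E)\ge1-m\tau$ and $\beta(E)\le1+m\tau$. Now use $\log\frac{1+x}{1-x}\le\frac94x$ on $[0,1/2]$.
\end{proof}

\section{Sharp Bounds in the Euclidean Case}\label{euclid}

We now turn to the class in which we can match upper and lower bounds.

\begin{definition}[Langevin Family]
Let $E\subseteq\R^n$ be closed and convex with nonempty interior. A \emph{Langevin family} on $E$ consists of the diffusion semigroups with generators $L_\theta=\Delta-\nabla V_\theta\cdot\nabla$ and normal reflection on $\partial E$, where $V_\theta\in C^\infty(\R^n)$ and $\nabla^2V_\theta\ge I$.

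We denote by $\omega(n,m,\tau)$ the supremum of $r(\Q)$ over all Langevin families in dimension $n$ with at most $m$ members and $\tv(\Q)\le\tau$. The value $m=\infty$ means that the cardinality is unrestricted.
\end{definition}

Here $\mu_\theta$ has density proportional to $e^{-V_\theta}$ on $E$, and Assumption \ref{ass} holds with $\rho=1$. Replacing $I$ by $\rho I$ multiplies $\omega$ by $\rho^{-1/2}$, by scaling.

\begin{theorem}[The Price of Switching]\label{thm:main}
There are universal constants $c,C>0$ such that, for all $n\ge1$ and $0<\tau\le1/4$, the following hold.
\begin{itemize}
\item[(i)] $c\sqrt n\,\tau^{1/(n+2)}\le\omega(n,\infty,\tau)\le C\sqrt n\,\tau^{1/(n+2)}$.
\item[(ii)] For every integer $m\ge2$, we have $\omega(n,m,\tau)\ge c\min\{\sqrt{m\tau},\tau^{1/(n+2)}\}$. If $m\tau\le1/2$, then $\omega(n,m,\tau)\le\sqrt{18m\tau}$.
\end{itemize}
Both lower bounds are realized by finite families on compact Euclidean balls.
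\end{theorem}

\begin{corollary}[Fixed and Unrestricted Dimension]
Let $m\ge2$ and $0<\tau\le1/4$. Up to constants that depend only on $n$, $\omega(n,m,\tau)$ equals $\min\{\sqrt{m\tau},\tau^{1/(n+2)}\}$. If $m\tau\le1/2$, then $\sup_n\omega(n,m,\tau)$ equals $\sqrt{m\tau}$ up to universal constants.
\end{corollary}

\begin{proof}
For the first claim combine (i) and (ii), noting that $\tau^{1/(n+2)}\le\sqrt{2m\tau}$ when $m\tau>1/2$. For the second, let $n\to\infty$ in (ii).
\end{proof}

The examples on balls satisfy all the hypotheses of the Nisio ergodicity theorem of \citet[Section 5.2]{CC}, so they limit every quantitative refinement of it. For comparison, the static spread in \eqref{eq:chain} is $O(\tau\sqrt{\log(1/\tau)})$ in every dimension. Indeed, a $1$-Lipschitz $f$ has Gaussian tails about its mean under each $\mu_\theta$, by (B3). Since $\tau\le1/4$, these means differ by $O(1)$. Truncating $f$ at $\mu_0(f)\pm C\sqrt{\log(1/\tau)}$ then gives the claim.

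Throughout the proof of Theorem \ref{thm:main} we write
\[
\zeta=\tau^{2/(n+2)}.
\]

\subsection{Upper Bounds: A Band for Log-Concave Measures}

In fixed dimension, log-concavity keeps the band narrow however many measures it has to contain. We prove the following in \ref{app-a}.

\begin{proposition}[Band Around a Total Variation Ball]\label{prop:band}
There are universal constants $c_0,C>0$ with the following property. Let $(\mu_\theta)$ be any family of probability measures on $\R^n$ with log-concave densities and pairwise total variation distances at most $\tau$, where $0<\zeta\le c_0$. Then there are nonzero finite measures $\alpha\le\mu_\theta\le\beta$ with $\log(\beta(\R^n)/\alpha(\R^n))\le Cn\zeta$.
\end{proposition}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
The bound in (ii) is Corollary \ref{cor:finite}. If $\zeta\le c_0$, the bound in (i) follows from Proposition \ref{prop:band} and Theorem \ref{thm:band}. If $\zeta>c_0$, it suffices to prove $r(\Q)\le C\sqrt n$.

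Let $x_0\in E$ be the barycenter of $\mu_0$, and fix $\theta$. By convexity, $V_\theta\ge V_\theta(x_0)$ on some closed half-space containing $x_0$. By (B4), this half-space has $\mu_\theta$-measure at least $1/e-1/4>1/9$. Also by (B4), $\mu_\theta(V_\theta-\min_EV_\theta)\le n$. Markov's inequality gives $V_\theta(x_0)-\min_EV_\theta\le9n$. For $\psi(x)=|x-x_0|^2$, strong convexity now yields
\[
L_\theta\psi(x)\le2n+2\bigl(V_\theta(x_0)-V_\theta(x)\bigr)-\psi(x)\le20n-\psi(x),\qquad x\in E.
\]
Normal reflection cannot increase $\psi$, since $E$ is convex. It\^o's formula therefore gives $P_t^\theta\psi\le e^{-t}\psi+20n(1-e^{-t})$. Letting $t\to\infty$ shows that $\mu_0(\psi)\le20n$, and every switching step preserves this bound. Hence $r(\Q)\le2\sqrt{20n}$.
\end{proof}

\subsection{Lower Bounds: Steering with Caps}\label{lower}

We first work on $E=\R^n$. Let $\gamma=\mathcal N(0,I/2)$, and consider the finite family with potentials
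\begin{equation}\label{eq:family}
V_j(x)=|x|^2+h_j(x),\qquad h_0=0,\quad 0\le h_j\in C_c^\infty(\R^n),\quad\nabla^2h_j\ge-I,\quad|\nabla h_j|\le\delta.
\end{equation}
It is a Langevin family with $\mu_0=\gamma$. Since $\mu_j\ge e^{-h_j}\gamma\ge(1-h_j)\gamma$, we have
\begin{equation}\label{eq:tv}
\tv(\Q)\le2\max_j\gamma(h_j).
\end{equation}
Since $L_j|x|^2\le2n+\delta^2-3|x|^2$, we also have
\begin{equation}\label{eq:moment}
\nu(|x|^2)\le n+\delta^2\qquad\text{for all }\nu\in\mathcal S.
\end{equation}
The largest extra drift available in the first coordinate direction is $g=\max_j(-\partial_1h_j)\ge0$.

\begin{lemma}[Greedy Steering]\label{lem:steer}
Suppose that $\liminf_{T\to\infty}\frac1T\int_0^T\nu_t(g)\dd t\ge a$ for every switching flow of \eqref{eq:family}. Then $r(\Q)\ge\sup_{\nu\in\mathcal S}\nu(x_1)\ge a/2$.
\end{lemma}

\begin{proof}
The first inequality holds because $\gamma\in\mathcal S$ and $\gamma(x_1)=0$. For the second, at each multiple of $\varepsilon$ switch to the smallest index attaining the maximum in $g$ at the current position. Let $X_t$ be the resulting process, and let $t'$ be the last switching time before $t$. By \eqref{eq:moment}, $\mathbb E|X_t-X_{t'}|=O(\sqrt\varepsilon)$ uniformly in $t$, with a constant depending on the family. The functions $g$ and $\partial_1h_j$ are Lipschitz. Hence, between switching times,
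\[
\frac{\mathrm d}{\mathrm dt}\nu_t(x_1)\ge-2\nu_t(x_1)+\nu_t(g)-O(\sqrt\varepsilon).
\]
The mean $\nu_t(x_1)$ is bounded. Average over $[0,T]$, let $T\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

We build the $h_j$ from caps, a type of perturbation familiar from lower bounds in log-concave density estimation \citep{KS}. Given $0<\eta\le\zeta/10$, set
\[
\delta^2=(n+2)\eta,\qquad k_z(x)=\tfrac12(\delta^2-|x-z|^2)_+,\qquad h_S=\varphi*\max_{z\in S}k_z.
\]
Here $S\subset\R^n$ is finite and nonempty, and $\varphi$ is a smooth even probability density supported in a small ball about the origin. The function $k_z+|x|^2/2$ is the maximum of $|x|^2/2$ and an affine function, so it is convex. Moreover, $k_z$ is $\delta$-Lipschitz. Therefore $h_S$ satisfies the conditions in \eqref{eq:family}.

Let $B_\delta$ be the ball of radius $\delta$, and let $|\cdot|$ also denote volume. Then $\int k_z\dd x=\eta|B_\delta|$. The density of $\gamma$ is at most $\pi^{-n/2}$, and $s!\ge(s/e)^s$ for real $s>0$. So the \emph{weight} of a cap satisfies
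\begin{equation}\label{eq:weight}
w_z\coloneqq\gamma(\varphi*k_z)\le\frac{\delta^{n+2}}{2\,(n/2+1)!}\le\frac12(2e\eta)^{(n+2)/2}\le\frac\tau4.
\end{equation}
Clearly $\gamma(h_S)\le\sum_{z\in S}w_z$.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
\emph{Step 1: One cap per model.} Take $\eta=\zeta/10$ and $R^2=2(n+\delta^2)$, and let the support of $\varphi$ have radius less than $\delta/4$. Use one perturbation $h_{\{z\}}$ for each point $z$ of a finite $\delta/4$-net of $B_{R+\delta}$. By \eqref{eq:tv} and \eqref{eq:weight}, $\tv(\Q)\le\tau$.

For $x\in B_R$, pick a net point $z$ within $\delta/4$ of $x-\frac\delta2e_1$. Then $|x-z|\le3\delta/4$, so $-\partial_1h_{\{z\}}(x)=(x-z)_1\ge\delta/4$. By \eqref{eq:moment}, every reachable law gives $B_R$ mass at least $1/2$, and so has $\nu(g)\ge\delta/8$. Lemma \ref{lem:steer} gives $r(\Q)\ge\delta/16\ge c\sqrt{n\zeta}$. This is the lower bound in (i).

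\emph{Step 2: A random arrangement of caps.} For (ii), take $\eta=120^{-3}\min\{\zeta,m\tau\}$. Let $\Pi$ be a Poisson point process on $\R^n$ with intensity $1/|B_\delta|$. Let $G$ be the set of $x$ such that the closed $\delta$-ball about $x$ contains exactly one point $z\in\Pi$, and this point satisfies $|x-z|<\delta$ and $(x-z)_1>\sqrt\eta/2$. The set $G$ is open, and $z$ is locally constant on it.

If $U$ is uniform on $B_\delta$, then $\mathbb EU_1^2=\eta$ and $\mathbb EU_1^4\le3\eta^2$. By symmetry and the Paley-Zygmund inequality, $\mathbb P(U_1>\sqrt\eta/2)\ge3/32$. Hence $\mathbb E\gamma(G)\ge3/(32e)>1/30$. The sum $W=\sum_{z\in\Pi}\gamma(k_z)$ has mean $\eta$. Some realization therefore satisfies $\gamma(G)-W/(60\eta)>1/60$, and for this realization
\[
\gamma(G)>1/60,\qquad W<60\eta.
\]
Choose a compact $G'\subset G$ with $\gamma(G')>1/60$, and keep only the finitely many points of $\Pi$ within distance $\delta$ of $G'$. Choose $\varphi$ so concentrated that $\sum_zw_z<60\eta$ and the radius of its support is less than the distance from $G'$ to $\R^n\setminus G$.

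\emph{Step 3: Packing the caps into $m$ models.} Form groups $S_1,S_2,\dots$ of the retained points, closing a group as soon as its weight reaches $\tau/4$. By \eqref{eq:weight}, each group has weight at most $\tau/2$. There are at most $\lceil240\eta/\tau\rceil\le\lceil m/2\rceil\le m-1$ groups. Put $h_j=h_{S_j}$. Together with $h_0=0$, this gives at most $m$ models with $\tv(\Q)\le\tau$. Near a point of $G'$ only one cap is nonzero, so $g\ge\sqrt\eta/2$ on $G'$.

\emph{Step 4: The switched process keeps meeting the caps.} The measures
\[
\alpha=\Bigl(1-\sum_jh_j\Bigr)_+\gamma,\qquad\beta=\frac{\gamma}{1-60\eta}
\]
form a band for this family, with $\hat\beta=\gamma$ and $\Lambda\le-2\log(1-60\eta)\le240\eta$. Thus $\sqrt{\Lambda/2}\le1/120$. The function $\chi=\min\{1,2g/\sqrt\eta\}$ has $\gamma(\chi)\ge1/60$. By Theorem \ref{thm:band}(ii), the lower time average of $\nu_t(\chi)$ is at least $1/120$ for every switching flow. Lemma \ref{lem:steer} applies with $a=\sqrt\eta/240$, and gives
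\begin{equation}\label{eq:mean}
r(\Q)\ge\sup_{\nu\in\mathcal S}\nu(x_1)\ge\sqrt\eta/480.
\end{equation}
This is the lower bound in (ii).

\emph{Step 5: Compact state spaces.} Perform either construction with $\tau/2$ in place of $\tau$. Let $\Q_N$ be the family with the same potentials on the closed ball $B_N$. As $N\to\infty$, its finitely many invariant measures converge in total variation to those of $\Q$. So $\tv(\Q_N)\le\tau$ for large $N$. Under a fixed switching rule, the reflected and unreflected processes with the same starting point and noise agree until they reach $\partial B_N$. Hence every reachable law of $\Q$ is a total variation limit of reachable laws of $\Q_N$. It follows that $\liminf_Nr(\Q_N)\ge r(\Q)$, and it remains to decrease $c$.
\end{proof}

\section{Three Improvements That Fail}\label{fail}

Since $r(\Q)$ is a Wasserstein diameter, one might hope to bound it by the Wasserstein diameter of the invariant measures. This fails already in the plane. The mechanism is known in optimization: a sum of strongly convex functions can have its minimizer far from those of the summands \citep{KuS}.

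\begin{proposition}[Wasserstein Closeness Does Not Suffice]
For every $\varepsilon>0$, there is a Langevin family of two Ornstein-Uhlenbeck semigroups on $\R^2$ whose invariant measures are within $W_2$-distance $\varepsilon$, and for which $r(\Q)\ge1/\varepsilon$.
\end{proposition}

\begin{proof}
Let $V_\pm(x,y)=\frac12(x^2+y^2)+\frac12\bigl(y/a\mp(x-R)\bigr)^2$, with $R=4/\varepsilon$ and $a>0$. As $a\to0$, the Gaussian law of $(x,y/a)$ under $\mu_+$ converges to a nondegenerate Gaussian law with $x\sim\mathcal N(0,1)$. Thus $\mu_+(x)\to0$ and $\mu_+(y^2)\to0$. The map $y\mapsto-y$ sends $\mu_+$ to $\mu_-$, so $W_2(\mu_+,\mu_-)\to0$.

Now fix $a$, start from $\mu_+$, and alternate the two models on short intervals of equal length. The drifts are affine, so the mean follows the gradient flows of $V_+$ and $V_-$ in turn. By the Lie product formula, it approximates the gradient flow of $(V_++V_-)/2$, which converges to $(R/2,0)$. Hence $r(\Q)\ge R/2-|\mu_+(x)|$, which is at least $1/\varepsilon$ for small $a$.
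\end{proof}

One might also hope to replace $\Lip(f)$ by $\|f\|_\infty$ in Corollary \ref{cor:finite}, and so control the upper probabilities of events. However, switching between two models can make a rare event almost certain.

\begin{proposition}[No Dimension-Free Bound in the Supremum Norm]
For every $\varepsilon>0$, there are a dimension $n$, a Langevin family of two semigroups on $\R^n$, and $f\in\Lip_b(\R^n)$ with $0\le f\le1$, such that
\[
\tv(\Q)\le\varepsilon,\qquad\max_\theta\mu_\theta(f)\le\varepsilon,\qquad\mathcal R(f)\ge1-\varepsilon.
\]
\end{proposition}

\begin{proof}
Apply Steps 2--4 of Section \ref{lower} in dimension one with $m=2$. For every sufficiently small $\eta$, we get potentials $v_0(y)=y^2$ and $v_1=v_0+h$ with $0\le h\le3\eta/2$. By \eqref{eq:mean} and \eqref{eq:moment}, this pair has a reachable law $\nu^*$ with mean at least $\sqrt\eta/500$ and second moment at most $2$.

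On $\R^n$, put $V_j(x)=\sum_iv_j(\lambda_ix_i)$ for $j=0,1$, where $\lambda_i\ge1$. In the coordinates $y_i=\lambda_ix_i$, model $j$ runs independent copies of the one-dimensional model $j$ at speeds $\lambda_i^2$. The invariant measures in these coordinates do not depend on the speeds.

We claim that, by choosing the speeds, we can find reachable laws of $y$ arbitrarily close to $(\nu^*)^{\otimes n}$ in the weak topology. We argue by induction on $n$, the case $n=1$ being clear. Fix the first $n-1$ speeds and a reachable law $\nu'$ for those coordinates, and write $\lambda=\lambda_n$. Proceed in three stages.
\begin{enumerate}
\item Run the rule that produces $\nu'$, ignoring $y_n$. The drift estimate behind \eqref{eq:moment} keeps $\mathbb Ey_n^2\le2$.
\item Run model $0$ for time $1/\lambda$. The last coordinate runs an Ornstein-Uhlenbeck process for time $\lambda$ on its own clock. Its conditional law, given the state after the first stage, therefore converges to $\mathcal N(0,1/2)$ in expected total variation as $\lambda\to\infty$.
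\item Run the rule that produces $\nu^*$, accelerated by $\lambda^2$, looking only at $y_n$.
\end{enumerate}
The duration of the last two stages tends to zero, so the displacement of the first $n-1$ coordinates during them tends to zero in probability. The final law converges weakly to $\nu'\otimes\nu^*$, which proves the claim.

Now take $n=\lceil\eta^{-3/2}\rceil$ and let $\eta\to0$. With $\gamma=\mathcal N(0,1/2)$, Hoeffding's lemma gives
\[
H(\mu_0\mid\mu_1)=n\bigl[\gamma(h)+\log\gamma(e^{-h})\bigr]\le n\eta^2\to0.
\]
So $\tv(\Q)\to0$. The average $\bar y=\frac1n\sum_iy_i$ has mean zero under $\mu_0$, and mean at least $\sqrt\eta/500$ under $(\nu^*)^{\otimes n}$. Under both laws its variance is at most $2/n=o(\eta)$. Take $f=\min\{1,(2000\,\bar y/\sqrt\eta-1)_+\}$. By Chebyshev's inequality, $\mu_0(f)\to0$ and $(\nu^*)^{\otimes n}(f)\to1$. Then also $\mu_1(f)\to0$. The claim and Lemma \ref{lem:rep} finish the proof.
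\end{proof}

Finally, the common metric in Assumption \ref{ass} cannot be dropped, even if each model has positive curvature and all of them contract the same $W_1$ distance.

\begin{example}[Equal Invariant Measures, Different Metrics]
On $\R$, let $L=\partial^2-2x\partial$. Both $L$ and $2L$ satisfy $CD(2,\infty)$, contract the Euclidean $W_1$ distance at rate $2$, and have invariant measure $\gamma=\mathcal N(0,1/2)$. Lemma \ref{lem:rep} still applies, since its proof uses only Lipschitz contraction. Start from $\gamma$, and for time $t>0$ use $L$ from positive initial states and $2L$ from the others. The resulting mean is $(e^{-2t}-e^{-4t})\gamma(x_+)>0$. Thus $r(\Q)>0$ although $\tv(\Q)=0$.
\end{example}

\section{Conclusion}\label{concl}

For Langevin families, close agreement of the invariant measures in total variation does limit the imprecision created by switching. For $\tau\le1/4$, the best possible rate in dimension $n$ is $\sqrt n\,\tau^{1/(n+2)}$. For $m$ models with $m\tau\le1/2$, the best dimension-free rate is $\sqrt{m\tau}$.

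We have not determined the joint dependence on $n$ and $m$ with universal constants. When $m$ is finite and $m\tau$ exceeds $\min\{1/2,\tau^{2/(n+2)}\}$, our bounds can differ by a factor of order up to $\sqrt n$. We also do not know whether the upper bound of Theorem \ref{thm:main}(i) extends to Riemannian manifolds, where Theorem \ref{thm:band} applies but our proof of Proposition \ref{prop:band} does not.

\appendix

\section{Proof of Proposition \ref{prop:band}}\label{app-a}

We begin with convex bodies. With constants depending on the dimension, the bound on the intersection below follows from the wet-part estimate of \citet{BL}, whose proof also uses the Macbeath regions $K\cap(2x-K)$. We obtain universal constants by rearrangement, a tool applied to the volumes of such regions by \citet{Kiener}.

\begin{lemma}[Union and Intersection of Nearby Convex Bodies]\label{lem:bodies}
Let $d\ge2$, and let $K$ and $K_1,K_2,\dots$ be convex bodies in $\R^d$ such that $|K\setminus K_i|$ and $|K_i\setminus K|$ are at most $\varepsilon|K|$ for all $i$. If $0<\xi\coloneqq65\,\varepsilon^{2/(d+1)}\le1/2$, then
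\[
\Bigl|\bigcap_iK_i\Bigr|\ge e^{-2d\xi}|K|,\qquad\Bigl|\bigcup_iK_i\Bigr|\le e^{2d\xi}|K|.
\]
\end{lemma}

\begin{proof}
Rescale so that $|K|=|B|$, where $B$ is the unit ball. Put
\[
u_K(x)=|K\cap(2x-K)|=(\mathbf 1_K*\mathbf 1_K)(2x),\qquad\lambda=2^{d+2}\varepsilon|K|,\qquad A=\{u_K>\lambda\}.
\]
By convexity, $u_K$ vanishes outside $K$. Write $|A|=|RB|$ with $0\le R\le1$.

\emph{Step 1: $A$ is large.} We have $\int u_K=\int u_B$, and $\int_Au_K\le\int_{RB}u_B$ by (B5). Hence
\begin{equation}\label{eq:shell}
\int_{B\setminus RB}u_B\le\int_{K\setminus A}u_K\le\lambda\,|B\setminus RB|.
\end{equation}
If $|x|=1-s\ge1/2$, then $B$ contains the ellipsoid centered at $x$ with semi-axis $s/2$ along $x$ and all other semi-axes $\sqrt{s/2}$. Indeed, $(1-s/2)^2+s/2\le1$. Thus $u_B(x)\ge(s/2)^{(d+1)/2}|B|$.

Suppose that $R<1-\xi$. Since $u_B$ is radially nonincreasing, its mean on $B\setminus RB$ is at least its mean on the shell $\{1-\xi\le|x|\le1\}$. A fraction at least $2^{-d}$ of this shell has $|x|\le1-\xi/2$. So the mean is at least
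\[
2^{-d}(\xi/4)^{(d+1)/2}|B|=2(65/16)^{(d+1)/2}\varepsilon|B|>\lambda,
\]
contradicting \eqref{eq:shell}. We conclude that $|A|\ge(1-\xi)^d|K|\ge e^{-2d\xi}|K|$.

\emph{Step 2: The intersection.} Let $a\in A$, and put $M=K_i\cap(2a-K_i)$. Then $|M|\ge u_K(a)-2\varepsilon|K|>2^{d+1}\varepsilon|K|$. In particular $M$ is nonempty, so $a\in K_i$ by convexity. Hence $A\subseteq\bigcap_iK_i$.

\emph{Step 3: The union.} Let also $x\in K_i$. The set $(x+M)/2$ lies in $K_i$, is symmetric about $(x+a)/2$, and has volume greater than $2\varepsilon|K|$. If its center were outside $K$, then at least half of it would be outside $K$, contradicting $|K_i\setminus K|\le\varepsilon|K|$. Therefore $\frac12(A+\bigcup_iK_i)\subseteq K$. The Brunn-Minkowski inequality gives $|A|\,|\bigcup_iK_i|\le|K|^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:band}]
A band for a subfamily that is dense in total variation is a band for the whole family. Since $L^1(\R^n)$ is separable, we may assume that $\Theta$ is countable. Write the densities as $e^{-U_\theta}$, where $U_\theta:\R^n\to(-\infty,\infty]$ is convex and lower semicontinuous. Integrability makes $U_\theta$ coercive; let $\ell_\theta$ be its minimum. We take $\alpha$ and $\beta$ with densities $\inf_\theta e^{-U_\theta}$ and $\sup_\theta e^{-U_\theta}$.

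\emph{Step 1: Truncated epigraphs.} Put $d=n+1$, so that $\tau=\zeta^{(d+1)/2}$. Define
\[
K_s^\theta=\{(x,t)\in\R^d:U_\theta(x)\le t\le s\},
\]
\[
q_\theta(s)=e^{-s}|K_s^\theta|,\qquad\underline q(s)=e^{-s}\Bigl|\bigcap_\theta K_s^\theta\Bigr|,\qquad\overline q(s)=e^{-s}\Bigl|\bigcup_\theta K_s^\theta\Bigr|.
\]
Since $\int e^{-s}(s-v)_+\dd s=e^{-v}$, these three functions have integrals $1$, $\alpha(\R^n)$ and $\beta(\R^n)$. We use three further facts.
\begin{itemize}
\item[(a)] $e^{-s}|K_s^\theta\setminus K_s^{\theta'}|\le\int(e^{-U_\theta}-e^{-U_{\theta'}})_+\le\tau$. In particular, $|q_\theta-q_{\theta'}|\le\tau$.
\item[(b)] The functions $e^sq_\theta(s)$ and $e^s\overline q(s)$ are nondecreasing. In particular, $q_\theta(s)\le\int_s^\infty q_\theta\le1$.
\item[(c)] If $U_\theta(x_0)\le t_0$ and $s'\ge s\ge t_0+2d$, then $q_\theta(s')\le e^{-(s'-s)/2}q_\theta(s)$. The same holds for $\overline q$ if $U_\theta(x_0)\le t_0$ for all $\theta$.
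\end{itemize}
For (c), convexity shows that $K_{s'}^\theta$ lies in the image of $K_s^\theta$ under the homothety with center $(x_0,t_0)$ and ratio $(s'-t_0)/(s-t_0)$. The $d$-th power of this ratio is at most $e^{(s'-s)/2}$.

By (b) and (c),
\begin{equation}\label{eq:q}
q_\theta(s)\le\mathbf 1_{\{s\ge\ell_\theta\}}\min\bigl\{1,e^{-(s-\ell_\theta-2d)/2}\bigr\}.
\end{equation}
Write $q=q_0$. This function is continuous, and log-concave by Brunn-Minkowski. Let $s_0$ be a maximizer. Fact (c) gives $1=\int q\le(2d+2)q(s_0)$. Together with \eqref{eq:q}, this yields
\begin{equation}\label{eq:q2}
q(s_0)\ge\frac1{3d},\qquad\int q^{1/4}\le2d+8.
\end{equation}

\emph{Step 2: The central interval.} Put $D=6500^{(d+1)/2}$, $C_1=6500\,e^{14}$ and $c_0=1/(2C_1)$. For $\zeta\le c_0$,
\begin{equation}\label{eq:small}
e^{7d}D\tau\le(C_1\zeta)^{(d+1)/2}\le C_1\zeta\le1/2.
\end{equation}
Let $J=\{q\ge D\tau\}=[a,b]$. By (b), \eqref{eq:q2} and \eqref{eq:small}, $J$ contains $[s_0,s_0+2d]$. On $J$ we have
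\[
\xi(s)\coloneqq65\,(\tau/q(s))^{2/(d+1)}\le1/100.
\]
Fact (a) and Lemma \ref{lem:bodies}, with $K=K^0_s$, give
\begin{equation}\label{eq:central}
q\,e^{-2d\xi}\le\underline q\le\overline q\le q\,e^{2d\xi}\qquad\text{on }J.
\end{equation}
Write $\xi=65\zeta y$, with $y=q^{-2/(d+1)}\le q^{-2/3}$. The inequality $y\le1+y\log y$ gives $2d\xi\le130d\zeta+4\xi\log(1/q)$. The inequality $e^x\le1+xe^x$ gives
\[
q^{-4\xi}\le1+260\,\zeta\,q^{-2/3-1/25}\log(1/q)\le1+C\zeta q^{-3/4}\qquad\text{on }J.
\]
Therefore, by \eqref{eq:q2},
\begin{equation}\label{eq:bulk}
\int_Jq\,e^{2d\xi}\le e^{130d\zeta}\bigl(1+C\zeta(2d+8)\bigr)\le e^{C_2d\zeta}.
\end{equation}

\emph{Step 3: The tails.} By \eqref{eq:central}, both $\overline q(a)$ and $\overline q(b)$ are at most $e^dD\tau$. For every $\theta$, we have $q_\theta(s_0)\ge1/(3d)-\tau\ge1/(4d)$. So \eqref{eq:q} gives $s_0-\ell_\theta\le2d+2\log(4d)\le5d$. Thus $\overline q$ vanishes below $a-5d$, and (b) gives $\int_{-\infty}^a\overline q\le e^{5d}\,\overline q(a)$.

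By \eqref{eq:central}, the bodies $K_{s_0}^\theta$ have a common point. Since $b\ge s_0+2d$, fact (c) with $t_0=s_0$ gives $\int_b^\infty\overline q\le2\overline q(b)$. By \eqref{eq:small},
\begin{equation}\label{eq:tails}
\int_{\R\setminus J}q\le\int_{\R\setminus J}\overline q\le(e^{5d}+2)e^dD\tau\le C_1\zeta.
\end{equation}

\emph{Step 4: Conclusion.} From \eqref{eq:central}--\eqref{eq:tails} we get $\beta(\R^n)\le e^{C_2d\zeta}+C_1\zeta$. By Cauchy-Schwarz,
\[
\alpha(\R^n)\ge\int_Jq\,e^{-2d\xi}\ge\frac{(\int_Jq)^2}{\int_Jq\,e^{2d\xi}}\ge(1-C_1\zeta)^2e^{-C_2d\zeta}.
\]
Taking logarithms finishes the proof.
\end{proof}

\section{Background Results}\label{app-b}

Besides textbook inequalities, we use the following published results.
\begin{itemize}
\item[(B1)] Let $\mu\propto e^{-V}\mathrm{vol}$, with $V$ smooth, and let $\rho>0$. Suppose either that $E$ is a complete connected Riemannian manifold with $\mathrm{Ric}+\nabla^2V\ge\rho$, or that $E\subseteq\R^n$ is closed and convex with nonempty interior and $\nabla^2V\ge\rho I$. Then the semigroup of the Dirichlet form $\int_E|\nabla f|^2\dd\mu$ has the properties in Assumption \ref{ass} \citep{AGS08,ASZ,AGS14}. For the relation between \eqref{eq:evi} and the Bakry-\'Emery condition for more general Dirichlet forms, see \citet{AGS15}.
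\item[(B2)] Two curves satisfying \eqref{eq:evi} for the same $\theta$ obey $W_2(\nu_t,\nu'_t)\le e^{-\rho t}W_2(\nu_0,\nu'_0)$ \citep[Chapter 4]{AGS08}.
\item[(B3)] For a member of a Langevin family and a $1$-Lipschitz $f$, we have $\mu_\theta(|f-\mu_\theta(f)|>s)\le2e^{-s^2/2}$ \citep[Chapter 5]{BGL}.
\item[(B4)] Let $\mu$ have a log-concave density $e^{-U}$ on $\R^n$. Every closed half-space containing its barycenter has measure at least $1/e$ \citep{LV}. Moreover, $\mu(U)\le n+\inf U$ \citep{BM}.
\item[(B5)] For measurable $A,K\subset\R^d$ of finite volume, $\int_A\mathbf 1_K*\mathbf 1_K\le\int_{A^*}\mathbf 1_{K^*}*\mathbf 1_{K^*}$, where $A^*$ and $K^*$ are the centered balls of the same volumes. This is a case of the Riesz rearrangement inequality \citep[Theorem 3.7]{LL}.
\end{itemize}

\end{document}
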